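# The Limit of Value Correction: Maximization Bias Is Irreducible for Every Critic Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods often replace the maximum of a noisy critic by a corrected value, such as an activated average over actions, in order to reduce overestimation and underestimation together. In continuous control the errors of the critic are correlated across actions, and a correction might exploit these correlations. We determine the largest possible gain up to a universal constant. For every compact action space and every continuous Gaussian error field $G$, the minimax error of estimating the best action value has order $\mathbb E\|G\|_\infty$, and the plain maximum attains it. When the bias $w$ of the maximum is large compared with the pointwise noise level $\sigma$, no operator reduces the sum of worst-case overestimation and underestimation below a fixed fraction of $w$, unless its variance is exponential in $w^2/\sigma^2$. We prove the same law without Gaussian assumptions for backups computed from samples, for every function class and sample size. For Lipschitz values and stationary errors, we show that smoothing the critic and then maximizing is rate-optimal.

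## Highlights

- Estimating the best action value is as hard as estimating all action values uniformly, whatever the correlations.
- Activations and double critics reduce the worst-case total bias by at most a constant factor.
- Smoothness of the true value function can help, and linear smoothing captures the gain.

## 1. Introduction

Value-based reinforcement learning repeatedly needs the number $\max_a Q(s,a)$, but it only has a noisy critic. Maximizing the critic overestimates this number (Thrun and Schwartz, 1993), while double and clipped double estimators can underestimate it (van Hasselt, 2010; Fujimoto et al., 2018).

Lyu et al. (2021) proposed a broad family of corrections for continuous actions. Given a critic $X$ and any non-decreasing activation $g$, they use

$$
GA_g(X)=\frac{\int_{\mathcal A}g(X(a))X(a)\,da}{\int_{\mathcal A}g(X(a))\,da}.
$$

They argue that a suitable correction eases both kinds of bias, and they observe that the best activation depends on the task. Their analysis orders the biases of several algorithms. It leaves a basic question: *how much bias can the best correction remove?*

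There is reason to expect a large gain. A critic on a continuous action space makes strongly correlated errors, and known examples show that this can be exploited. Suppose the error is $\langle a,Z\rangle$ with $Z$ standard normal in $\mathbb R^k$, and the true value is linear in $a$. On the unit sphere the maximum has worst-case error of order $\sqrt k$, whereas the best estimator has error $k^{1/4}$ (Collier et al., 2017). On the cube the two orders are $k$ and $k/\sqrt{\log k}$ (Cai and Low, 2011).

We show that these gains depend on knowing the shape of the true value function. Correlation alone never produces them. The paper makes three contributions.

- We find the minimax error and the irreducible bias for **every Gaussian error field**, with constants independent of the action space and the covariance (Theorem 1).
- We prove a distribution-free counterpart for **every function class and sample size**. For a worst-case known reward, estimating the optimal value is as hard as uniform convergence (Theorem 2).
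- We identify a rate-optimal correction for Lipschitz values under **every stationary error field** (Theorem 3).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 proves the main theorem. Section 5 treats double critics, long horizons and sampled transitions. Section 6 constructs matching operators, and Section 7 concludes.

## 2. Related Work

No unbiased estimator of the larger of two normal means exists (Blumenthal and Cohen, 1968). Van Hasselt (2013) bounded the bias of the maximum and studied cross-validation estimators. Later operators include the softmax (Pan et al., 2020), its activated generalization (Lyu et al., 2021), and an estimator with instance-dependent guarantees (Nguyen et al., 2024). Viakhirev et al. (2026) give sharp bounds on the winner's bias under independent and nonnegatively correlated noise. These quantitative results concern particular estimators.

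Lower bounds for all estimators are known in specific geometries. They cover the maximum of a smooth signal in white noise (Lepski, 1993), the two norms mentioned above, and linear bandit models (Kong et al., 2020; Lee et al., 2023; arXiv:2612.11476).

The closest work is the theory of functional estimation in Gaussian shift models. Ibragimov et al. (1986) and Nemirovski (2000) constructed hard functionals from large separated sets in Euclidean space. Koltchinskii and Zhilova (2021) proved upper bounds in terms of $\mathbb E\|G\|$ in any separable Banach space, with matching lower bounds for standard Gaussian noise. A construction from one separated set sees only one scale of the covariance, and the best single scale can miss $\mathbb E\|G\|$ by an unbounded factor. To our knowledge, a matching lower bound for arbitrary covariance is new.

Our proof combines existing tools in a new way. Reproducing an output distribution from a small random codebook is soft covering (Wyner, 1975; Han and Verdú, 1993), and layered codebooks appear in Cuff (2013). The use of hypercontractivity to limit information flow goes back to Ahlswede and Gács (1976). We apply these ideas at every level of the partitions supplied by the majorizing measure theorem (Talagrand, 1987). The resulting set of actions has small maximization bias, yet the data cannot reveal whether it contains an exceptional action.

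## 3. Preliminaries

Fix a state and omit it from the notation. The action space $\mathcal A$ is a compact metric space, possibly finite. The true action value $Q\in C(\mathcal A)$ is unknown, and the critic is

$$
X=Q+G,
$$

where $G$ is a nonzero centered Gaussian field with continuous paths. Put

$$
w=\mathbb E\max_aG(a),\qquad m=\mathbb E\|G\|_\infty,\qquad \sigma^2=\max_a\mathbb EG(a)^2 .
$$

Since $\|G\|_\infty\le |G(a_0)|+\max G-\min G$ for any $a_0$, symmetry gives

$$
w\le m\le 2w+\sigma. \tag{1}
$$

**Definition 1.** A *value operator* $\mathcal T$ is a measurable, possibly randomized, real function of the observation. Its bias at $Q$ is $\operatorname{bias}(\mathcal T,Q)=\mathbb E\mathcal T-\max Q$. Its *total bias* on a class $\mathcal Q$ is

$$
W(\mathcal T;\mathcal Q)=\sup_{Q\in\mathcal Q}\operatorname{bias}(\mathcal T,Q)+\sup_{Q\in\mathcal Q}\big(-\operatorname{bias}(\mathcal T,Q)\big).
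$$

The *minimax error* is $\operatorname{Err}(\mathcal Q)=\inf_{\mathcal T}\sup_{Q\in\mathcal Q}\mathbb E|\mathcal T-\max Q|$.

An operator may be designed with full knowledge of $\mathcal Q$ and the law of $G$. Total bias is worst overestimation plus worst underestimation, so subtracting a constant from $\mathcal T$ does not change it. The max operator has error at most $m$. Its bias lies in $[0,w]$ and equals $w$ when $Q$ is constant.

We use three standard results. A *Rademacher process* has the form $h(a)=\langle t_a,Z\rangle$, with $Z$ uniform on $\{-1,1\}^n$. For a centered Gaussian or Rademacher process on a finite set $\mathcal A_0$, let $d(a,b)=\|h(a)-h(b)\|_{L^2}$.

Write $N_k=2^{2^k}$. A sequence of successively finer partitions $(\mathcal P_k)_{k\ge0}$ is *admissible* if $|\mathcal P_0|=1$ and $|\mathcal P_k|\le N_k$. With $\mathcal P_k(a)$ the cell containing $a$, define

$$
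\gamma_2(\mathcal A_0)=\inf_{(\mathcal P_k)}\max_{a\in\mathcal A_0}\sum_{k\ge0}2^{k/2}\operatorname{diam}_d\mathcal P_k(a).
$$

Below, $L\ge1$ is a fixed universal constant.

**Fact 1 (chaining and majorizing measures; Talagrand, 1987, 2021).** For both kinds of process, $\mathbb E\max h\le L\gamma_2(\mathcal A_0)$. For Gaussian processes, also $\gamma_2(\mathcal A_0)\le L\,\mathbb E\max h$.

**Fact 2 (concentration; Ledoux, 2001).** For both kinds of process, if all variances are at most $\sigma^2$, then

$$
\mathbb P(|\max h-\mathbb E\max h|\ge u)\le L e^{-u^2/(L\sigma^2)}.
$$

A $\sigma$-Lipschitz function of a standard Gaussian vector has variance at most $\sigma^2$. In particular, $\operatorname{Var}\|G\|_\infty\le\sigma^2$.

**Fact 3 (hypercontractivity; Nelson, 1973; Bonami, 1970).** Let $\varrho\in[0,1]$. If $Z,Z'$ are independent copies of a centered Gaussian element of a separable Banach space and $Y=\varrho Z+\sqrt{1-\varrho^2}Z'$, then

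$$
\|\mathbb E[\varphi(Z)\mid Y]\|_2\le\|\varphi(Z)\|_{1+\varrho^2}.
$$

For $\varphi(z)=\sum_S\hat\varphi(S)\prod_{l\in S}z_l$ on the uniform cube, $\sum_S\varrho^{2|S|}\hat\varphi(S)^2\le\|\varphi\|_{1+\varrho^2}^2$.

## 4. Value Correction under Correlated Errors

### 4.1 How much bias can a correction remove?

The lower bound holds even when the true value is no larger and no rougher than the error. Write $\operatorname{Lip}$ for the Lipschitz constant in the metric of $\mathcal A$. For $0<\tau\le1$, let

$$
\mathcal Q_\tau=\{Q\in C(\mathcal A):\ \|Q\|_\infty\le\tau m,\ \ \operatorname{Lip}(Q)\le\tau\,\mathbb E\operatorname{Lip}(G)\}.
$$

The second constraint is void if $\mathbb E\operatorname{Lip}(G)=\infty$.

**Theorem 1 (Maximization bias is irreducible).** There are universal constants $c,C>0$ such that the following hold for every $\mathcal A$ and $G$.

(a) For all $\tau\in(0,1]$, $\operatorname{Err}(\mathcal Q_\tau)\ge c\tau m$. In particular,

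$$
c\,\mathbb E\|G\|_\infty\le\operatorname{Err}(C(\mathcal A))\le\mathbb E\|G\|_\infty .
$$

(b) If $w\ge C\sigma$, then every value operator with

$$
\sup_{Q\in\mathcal Q_1}\operatorname{Var}\mathcal T\le w^2\exp(cw^2/\sigma^2)
$$

has total bias $W(\mathcal T;\mathcal Q_1)\ge cw$.

**Remark 1:** The condition in (b) excludes only the case in which the maximization bias is at most a constant times the noise in a single action value.

**Remark 2:** For monotone operators that commute with adding constants, a bound of this kind is elementary. Take $\mathcal A$ finite and $Q$ unrestricted. If underestimation never exceeds $U$, sending all values but one to $-\infty$ shows that $\mathcal T(x)\ge\max x-U$. The bias at $Q=0$ is then at least $w-U$. Activated operators are in general not monotone, so this argument does not cover them.

**Remark 3:** Take $\mathcal A$ to be the dual unit ball of a separable Banach space, with a metric for the weak-* topology. The proof then gives, for every Gaussian noise in that space, a convex 1-Lipschitz functional for which the plug-in rate $\mathbb E\|G\|$ is optimal. This matches the rate of Koltchinskii and Zhilova (2021) at smoothness one, for every norm and covariance.

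### 4.2 Theoretical Analysis

We begin with Le Cam's two-prior argument, in a form that also bounds the bias.

**Lemma 1.** Suppose that the quantity being estimated is almost surely at most $v$ under one prior and at least $v+\delta$ under another. Suppose also that the induced laws $P_0,P_1$ of the observation have total variation distance at most $\epsilon\le1$.

(a) The minimax error is at least $\delta(1-\epsilon)/2$.

(b) If the quantity has absolute value at most $B$ under both priors, then every operator with variance at most $V^2$ has total bias $W\ge\delta/2-\sqrt\epsilon\,(V+B)$.

*Proof.* Include any random seed in the observation. The two average errors sum to at least

$$
\int\big[(\mathcal T-v)_++(v+\delta-\mathcal T)_+\big]\min(dP_0,dP_1)\ge\delta(1-\epsilon),
$$

which proves (a).

For (b), assume $W<\infty$ and shift $\mathcal T$ so that its bias lies in $[-W/2,W/2]$. Then $\mathbb E_{P_i}\mathcal T^2\le(V+B+W/2)^2$. By Cauchy–Schwarz,

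$$
\delta-W\le\int|\mathcal T|\,|dP_1-dP_0|\le2\sqrt\epsilon\,(V+B+W/2).
$$

Rearranging and using $\epsilon\le1$ gives the claim. ∎

We will draw the true value from a weak copy of the error field. The following condition says that the observation carries little information about any event concerning that copy.

**Condition 1.** A hidden variable $Z$ with law $\mu$ is observed through a channel with output $Y$. The channel has *strength at most* $\lambda$ if, whenever $\mu(F)>0$,

$$
p_F:=\frac{\mathbb P(Z\in F\mid Y)}{\mu(F)}\quad\text{satisfies}\quad\|p_F\|_2\le\mu(F)^{-\lambda^2}.
$$

Here $p_F$ is the density of the law of $Y$ given $Z\in F$, with respect to the law of $Y$.

The next lemma is the central step. It forces an action selected by $Z$ into a set of much smaller complexity, while barely changing the law of $Y$.

**Lemma 2 (Thinning).** Let $(\mathcal A_0,d)$ be a finite pseudometric space of diameter $\Delta$. Let $i\ge1$ and $j\ge0$ be integers, and assume Condition 1 with $\lambda^2\le2^{-j-3}$. Let $\mu(\Omega)\ge1/2$, and let $A:\Omega\to\mathcal A_0$ be measurable. Then there are a set $\mathcal B\subseteq\mathcal A_0$ and a probability measure $\mu_1$ on $\{z\in\Omega:A(z)\in\mathcal B\}$ such that:

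(a) $\gamma_2(\mathcal B)\le2^{-j/2}\gamma_2(\mathcal A_0)+3\cdot2^{i/2}\Delta$;

(b) the output laws for the inputs $\mu_1$ and $\mu(\cdot\mid\Omega)$ are within $N_i^{-1/4}$ in total variation.

*Proof.* Choose an admissible sequence attaining $\gamma_2(\mathcal A_0)$ whose cells are singletons from some level $k^*\ge i+j$ onward. Let $\pi$ be the law of $A(Z)$ given $\Omega$, and ignore cells of $\pi$-measure zero. For a cell $S$, write $p_S$ for $p_F$ with $F=\Omega\cap\{A\in S\}$.

*Step 1: second moments.* Put $n_k=N_{k-j}$ for $k\ge i+j$. The event defining $p_S$ has probability at least $\pi(S)/2$. Condition 1 and concavity give

$$
\sum_{S\in\mathcal P_k}\pi(S)\|p_S\|_2^2
\le2^{2\lambda^2}\sum_{S\in\mathcal P_k}\pi(S)^{1-2\lambda^2}
\le(2N_k)^{2\lambda^2}\le N_k^{4\lambda^2}\le n_k^{1/2}. \tag{2}
$$

*Step 2: a random subtree.* Generation $i+j$ consists of $n_{i+j}$ cells of $\mathcal P_{i+j}$, drawn independently from $\pi$. For $k<k^*$, each member $S$ of generation $k$ draws $n_{k+1}/n_k$ children from $\mathcal P_{k+1}$ with law $\pi(\cdot\mid S)$. This ratio is an integer. All draws are conditionally independent, and repeated cells count as separate members.

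Generation $k$ has $n_k$ members, each with marginal law $\pi$ on $\mathcal P_k$. Let $\hat p_k$ be the average of their densities, and put $\hat p_{i+j-1}=p_\Omega$. Since

$$
p_S=\sum_{S'\in\mathcal P_{k+1},\,S'\subseteq S}\pi(S'\mid S)\,p_{S'},
$$

the sequence $(\hat p_k)$ is an $L^2$-valued martingale. By conditional independence and (2),

$$
\mathbb E\|\hat p_k-\hat p_{k-1}\|_2^2\le\frac1{n_k}\sum_{S\in\mathcal P_k}\pi(S)\|p_S\|_2^2\le n_k^{-1/2}.
$$

Martingale increments are orthogonal, so some realization of the subtree satisfies

$$
\|\hat p_{k^*}-p_\Omega\|_2^2\le\sum_{l\ge i}N_l^{-1/2}\le2N_i^{-1/2}.
$$

Fix this realization. Let $\mathcal B$ be the set of actions in its last generation. Let $\mu_1$ be the average of $\mu(\cdot\mid\Omega,A=b)$ over the members $\{b\}$ of that generation. Its output density is $\hat p_{k^*}$. Total variation is at most half the $L^2$ distance, so (b) follows.

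*Step 3: complexity of the subtree.* For every $l\ge i$, the set $\mathcal B$ meets at most $N_l$ cells of $\mathcal P_{l+j}$. We therefore get an admissible sequence for $\mathcal B$ by using the trivial partition at levels $l<i$ and the restriction of $\mathcal P_{l+j}$ at levels $l\ge i$. Hence

$$
\gamma_2(\mathcal B)\le\Delta\sum_{l<i}2^{l/2}+\max_a\sum_{l\ge i}2^{l/2}\operatorname{diam}_d\mathcal P_{l+j}(a)
\le3\cdot2^{i/2}\Delta+2^{-j/2}\gamma_2(\mathcal A_0).
$$

This proves (a). ∎

We apply the lemma with $A$ equal to the maximizing action.

**Lemma 3.** For every $C_0\ge1$ there are $\lambda_0\in(0,1/30]$, $c_1>0$ and $C_1\ge1$ with the following property. Let $(h_Z(a))_{a\in\mathcal A_0}$ be a centered Gaussian or Rademacher process on a finite set, determined by $Z$, with variances at most $\sigma^2$. Suppose that

$$
w_0:=\mathbb E\max_{\mathcal A_0}h_Z\ge C_1\sigma>0,\qquad\gamma_2(\mathcal A_0)\le C_0w_0 .
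$$

Assume Condition 1 with $\lambda\le\lambda_0$, and let $\mu(\Omega_0)\ge3/4$. Then there are $\mathcal B\subseteq\mathcal A_0$ and probability measures $\mu_0,\mu_1$ on $\Omega_0$ such that

$$
\max_{\mathcal B}h_z\le w_0/4\quad\mu_0\text{-a.s.},\qquad
\max_{\mathcal B}h_z\ge w_0/2\quad\mu_1\text{-a.s.},
$$

and their output laws are within $\exp(-c_1w_0^2/\sigma^2)\le1/2$ in total variation.

*Proof.* Choose $j\ge7$ with $LC_02^{-j/2}\le1/16$, and set $\lambda_0^2=2^{-j-3}$. Let $i$ be the largest integer with $6L2^{i/2}\sigma\le w_0/16$. Then $2^i\ge w_0^2/(2(96L\sigma)^2)$, and $i\ge1$ if $C_1$ is large.

Let $\Omega=\Omega_0\cap\{\max_{\mathcal A_0}h_z\ge w_0/2\}$. By Fact 2, $\mu(\Omega)\ge1/2$ for large $C_1$. Apply Lemma 2 with $A(z)$ the first maximizer of $h_z$ in a fixed ordering of $\mathcal A_0$. Under $\mu_1$ this maximizer lies in $\mathcal B$, so $\max_{\mathcal B}h_z\ge w_0/2$.

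Under the original law $\mu$, Fact 1 and $\Delta\le2\sigma$ give

$$
\mathbb E\max_{\mathcal B}h_Z\le L\gamma_2(\mathcal B)\le w_0/8 .
$$

Let $\mu_0$ be $\mu$ conditioned on $\Omega\cap\{\max_{\mathcal B}h_z\le w_0/4\}$. By Fact 2, it is within $2L\exp(-w_0^2/(64L\sigma^2))$ of $\mu(\cdot\mid\Omega)$ in total variation. The output laws of $\mu_0$ and $\mu_1$ are therefore within

$$
2^{-2^{i-2}}+2L\exp\big(-w_0^2/(64L\sigma^2)\big).
$$

This satisfies the stated bounds when $c_1$ is small and then $C_1$ is large. ∎

*Proof of Theorem 1.* The upper bound in (a) is attained by the max operator. For the lower bounds, use the constants of Lemma 3 with $C_0=L$, and put $\lambda=\tau\lambda_0$. Let $Z$ be an independent copy of $G$, with law $\mu$, and let $h_z=z$. Write $\Lambda=\mathbb E\operatorname{Lip}(G)$.

*Step 1: the value functions.* By Markov's inequality and inner regularity, there is a compact set $\Omega_0\subset C(\mathcal A)$ with $\mu(\Omega_0)\ge3/4$ on which

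$$
\|z\|_\infty\le10m,\qquad\operatorname{Lip}(z)\le10\Lambda .
$$

Choose $a_0$ with $\mathbb EG(a_0)^2=\sigma^2$, and set

$$
v=\mathbb E[G\,G(a_0)]/\sigma=\sqrt{\pi/2}\;\mathbb E[G\operatorname{sign}G(a_0)] .
$$

By Jensen's inequality, $\pm v$ satisfy the same two bounds. Add them to $\Omega_0$.

Define $\rho(a,b)=\max_{z\in\Omega_0}|h_z(a)-h_z(b)|$. This pseudometric is continuous because $\Omega_0$ is equicontinuous. It is at most $20m$, and at most $10\Lambda$ times the metric of $\mathcal A$. For a nonempty finite set $\mathcal B$ and $z\in\Omega_0$, put

$$
Q_z(a)=\lambda\big(h_z(a)-\rho(a,\mathcal B)\big). \tag{3}
$$

Then $\|Q_z\|_\infty\le30\lambda m$ and $\operatorname{Lip}(Q_z)\le20\lambda\Lambda$, so $Q_z\in\mathcal Q_\tau$. Since $h_z(a)-\rho(a,b)\le h_z(b)$ for all $a,b$,

$$
\max_{\mathcal A}Q_z=\lambda\max_{\mathcal B}h_z. \tag{4}
$$

*Step 2: the channel.* For fixed $\mathcal B$, the critic $Q_Z+G$ is a fixed affine function of

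$$
Y=(\lambda Z+G)/\sqrt{1+\lambda^2}.
$$

Apply Fact 3 to $\varphi=\mathbf 1_F$ with $\varrho=\lambda/\sqrt{1+\lambda^2}$. It gives $\|p_F\|_2\le\mu(F)^{1/(1+\varrho^2)-1}\le\mu(F)^{-\lambda^2}$, which is Condition 1.

*Step 3: the case $w\ge2C_1\sigma$.* Choose a finite $\mathcal A_0\subseteq\mathcal A$ with $w_0=\mathbb E\max_{\mathcal A_0}G\ge w/2$. By Fact 1, $\gamma_2(\mathcal A_0)\le Lw_0$. Lemma 3 and (4) yield two priors on $\mathcal Q_\tau$ that satisfy the hypotheses of Lemma 1 with

$$
\delta=\frac{\tau\lambda_0w}{8},\qquad\epsilon\le\min\Big\{\frac12,\ e^{-c_1w^2/(4\sigma^2)}\Big\}. \tag{5}
$$

Here $m\le3w$ by (1), so (a) follows.

For (b), take $\tau=1$, $B=3w$ and $c\le\min\{c_1/8,\lambda_0/32\}$. Lemma 1(b) gives

$$
W\ge\lambda_0w/16-4w\,e^{-c_1w^2/(16\sigma^2)} .
$$

This is at least $\lambda_0w/32$ when $w\ge C\sigma$, for a sufficiently large $C\ge2C_1$.

*Step 4: the case $w<2C_1\sigma$.* Only (a) remains, and now $m\le(4C_1+1)\sigma$. Take $\mathcal B=\{a_0\}$. By (4), $\max Q_{\pm v}=\pm\lambda\sigma$.

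Write $G=\zeta v+G^\perp$, where $\zeta=G(a_0)/\sigma$ is standard normal and independent of $G^\perp$. The total variation distance between the two laws of the critic is at most that between $N(\lambda,1)$ and $N(-\lambda,1)$, which is below $1/2$. Lemma 1(a) gives $\operatorname{Err}(\mathcal Q_\tau)\ge\tau\lambda_0\sigma/2$. ∎

## 5. Bias alleviation with Double Critics, Long Horizons and Sampled Transitions

### 5.1 Value correction upon double critics

Consider two critics $X_i=Q+G_0+G_i$, $i=1,2$. The continuous centered Gaussian fields $G_0,G_1,G_2$ are independent, and $G_1,G_2$ have the same law. The field $G_0$ is the shared error, and $G_1=G_2=0$ describes a single critic.

**Corollary 1.** Theorem 1 holds for all operators of $(X_1,X_2)$, with $G=G_0+(G_1+G_2)/2$. In particular, for a sufficiently large universal $C$ and $w\ge C\sigma$, every weighted average of the values of $\min(X_1,X_2)$ has total bias at least $cw$. The weights may be any nonnegative functions of the data.

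*Proof.* The half-difference $D=(G_1-G_2)/2$ is independent of $G$, and its law does not depend on $Q$. Since $X_{1,2}=Q+G\pm D$, an operator of both critics is a randomized operator of $Q+G$.

On $\mathcal Q_1$, a weighted average satisfies $|\mathcal T|\le m+\|G\|_\infty+\|D\|_\infty$. The field $D$ has the law of $(G_1+G_2)/2$. Jensen's inequality and Fact 2 therefore give

$$
\mathbb E\|D\|_\infty^2\le\mathbb E\|G\|_\infty^2\le m^2+\sigma^2\le10w^2.
$$

Hence $\operatorname{Var}\mathcal T\le100w^2$, which meets the condition of Theorem 1(b) for large $C$. ∎

Within this error model, the corollary covers the targets of TD3 and SD3, and those of GD2 and GD3 with any positive activation.

### 5.2 Value correction along a trajectory

Independent errors at different states might be expected to average out. Consider a chain in which every action moves state $t$ to state $t+1$. The unknown rewards $r_t\in\mathcal Q_1$ are observed with independent copies of $G$. The optimal value is $V^*=\sum_{t\ge0}\gamma^t\max r_t$.

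**Corollary 2.** For suitable universal $c,C>0$, if $w\ge C\sigma$ and $(1-\gamma)^{-1}\le\exp(cw^2/\sigma^2)$, then the minimax error of estimating $V^*$ lies between $cw/(1-\gamma)$ and $3w/(1-\gamma)$.

*Proof.* The plug-in estimate has error at most $m/(1-\gamma)$. For the lower bound, put $n=\lceil(1-\gamma)^{-1}\rceil$. Draw $r_0,\dots,r_{n-1}$ independently, all from the first or all from the second prior in (5), and set later rewards to zero. The values are separated by $\delta(1-\gamma^n)/(1-\gamma)\ge\delta/(2(1-\gamma))$. The observation laws are within $n\epsilon\le1/2$ for small $c$ and large $C$. Apply Lemma 1(a). ∎

### 5.3 Value correction upon sampled transitions

We now drop the Gaussian assumption. Let $\mathcal A$ and $\Xi$ be finite sets of arbitrary size, and let

$$
Q_P(a)=r(a)+\mathbb E_{\xi\sim P}f(a,\xi).
$$

The reward $r$ and the function $f$ are known. The disturbance law $P$ on $\Xi$ is unknown, and we observe $n$ independent draws from it. A Bellman backup has this form when $f(a,\xi)$ is the discounted value of the next state. Define

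$$
u_n=\sup_P\mathbb E\max_a\Big|\frac1n\sum_{l=1}^nf(a,\xi_l)-\mathbb E_Pf(a,\xi)\Big|,\qquad
\sigma_n=\max_{a,\xi,\xi'}\frac{|f(a,\xi)-f(a,\xi')|}{\sqrt n},
$$

and assume $\sigma_n>0$. Thus $u_n$ is the distribution-free rate of uniform convergence. For every $r$, the empirical maximum has error and total bias at most $u_n$.

**Theorem 2 (Optimal values are as hard as uniform convergence).** There are universal constants $c,C>0$ such that, for every $f$ and $n$, some reward $r$ has the following properties.

(a) $\displaystyle c\,u_n\le\inf_{\mathcal T}\sup_P\mathbb E|\mathcal T-\max Q_P|\le u_n$.

(b) If $u_n\ge C\sigma_n$, then every operator whose variance is at most $u_n^2\exp(cu_n^2/\sigma_n^2)$ for all $P$ has total bias at least $c\,u_n$.

*Proof.* See Appendix A.1. ∎

**Remark 4:** The choice of $r$ matters. A reward that makes one action dominant reduces the problem to estimating a single mean.

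## 6. Optimal Corrections

### 6.1 Which correction is best for smooth values?

Theorem 1 leaves room for improvement when the true value is smoother than the error. Let $\mathcal A=(\mathbb R/2\pi\mathbb Z)^k$ with the $\ell_1$ metric, and let $G$ be stationary with an arbitrary spectrum. Let $\mathcal L_K$ be the class of $K$-Lipschitz functions, $K>0$.

For an integer $\ell\ge1$, let $J_\ell$ be the Jackson probability density,

$$
J_\ell(x)\propto\prod_{i=1}^k\Big(\frac{\sin(\ell x_i/2)}{\sin(x_i/2)}\Big)^4 .
$$

The operator $\mathcal T_\ell=\max_a(J_\ell*X)(a)$ averages the critic over action noise and then maximizes. It resembles target policy smoothing (Fujimoto et al., 2018), and its weights do not depend on the critic's values.

**Theorem 3 (Smoothing is rate-optimal).** Put $\psi=\inf_{\ell\ge1}\{\mathbb E\|J_\ell*G\|_\infty+K/\ell\}$. For universal constants $c,C>0$,

$$
c\,\psi\le\operatorname{Err}(\mathcal L_K)\le\inf_\ell\sup_{Q\in\mathcal L_K}\mathbb E|\mathcal T_\ell-\max Q|\le Ck\,\psi .
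$$

*Proof.* See Appendix A.2. ∎

Once the width of the action noise is tuned, no activation improves the worst-case error by more than a factor proportional to the action dimension. This factor is independent of the error spectrum and of $K$.

### 6.2 Can a large variance buy a small bias?

A standard deconvolution construction shows that the exponent in Theorem 1(b) has the right order in general.

**Proposition 1.** Let $G(a)=\langle\phi(a),Z\rangle$ with $\phi$ continuous and $Z\sim N(0,I_k)$. For every $\eta\in(0,1]$, some operator has bias in $[0,2\eta w]$ and variance at most $\sigma^2e^{Ck/\eta^2}$ for all $Q$. Here $C$ is universal.

*Proof.* Fix an even Schwartz probability density $\kappa$ with variance one and compactly supported Fourier transform. Define a signed Schwartz density $\nu_1$ by $\hat\nu_1(t)=\hat\kappa(\eta t)e^{t^2/2}$. Its $L^1$ norm is at most a constant times $\|\hat\nu_1\|_2+\|\hat\nu_1'\|_2$, and hence at most $e^{C'/\eta^2}$. Let $\nu$ be the average of $\nu_1^{\otimes k}$ over the orthogonal group, and put

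$$
\mathcal T=\int\max_a\big(X(a)+\langle\phi(a),y\rangle\big)\,\nu(dy).
$$

This is a $\sigma\|\nu\|_1$-Lipschitz function of $Z$, so Fact 2 gives the variance bound.

The convolution $\nu*N(0,I_k)$ is the law of a spherically symmetric vector $\zeta$ with $\mathbb E|\zeta|^2=\eta^2k$. Thus $\mathbb E\mathcal T=\mathbb E\max_a(Q(a)+\langle\phi(a),\zeta\rangle)$. The bias is nonnegative by Jensen's inequality. It is at most

$$
\mathbb E\max_a\langle\phi(a),\zeta\rangle=w\,\mathbb E|\zeta|/\mathbb E|Z|\le2\eta w. \qquad ∎
$$

For $\phi(a)=a$ on the unit sphere, $w^2/\sigma^2$ has order $k$. Any fixed fraction of the bias, short of all of it, can then be removed with variance $\sigma^2\exp(O(w^2/\sigma^2))$.

## 7. Conclusion

For every Gaussian error field, and for every sampled backup with a worst-case reward, the plain maximum is minimax optimal up to a universal constant. When its bias dominates the pointwise noise, a correction can shift that bias between overestimation and underestimation. Reducing the total by more than a constant factor requires exponentially large variance. Larger gains need further information about the true value, and for Lipschitz values with stationary errors, linear smoothing obtains them.

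These are worst-case statements about estimation from given data. They do not exclude constant-factor gains or benefits on particular tasks, and we have not optimized the constants. Finding the best universal constant and allowing the actor to collect data adaptively are natural next problems.

## Appendix A. Omitted proofs

### A.1 Proof of Theorem 2

For a pair $\omega=(\xi^+,\xi^-)\in\Xi^2$, put $t_a(\omega)=(f(a,\xi^+)-f(a,\xi^-))/2$. With independent uniform signs $Z_l$, define

$$
R(k)=\max_{\omega_1,\dots,\omega_k}\mathbb E\max_a\Big|\sum_{l=1}^kZ_lt_a(\omega_l)\Big|,\qquad R(0)=0 .
$$

Symmetrization with an independent second sample gives $nu_n\le2R(n)$. Fix pairs $\omega_l=(\xi_l^+,\xi_l^-)$ attaining $R(n)$, and set

$$
h_z(a)=\frac1n\sum_{l=1}^nz_lt_a(\omega_l),\qquad m_0=\mathbb E\|h_Z\|_\infty=\frac{R(n)}n,\qquad w_0=\mathbb E\max h_Z .
$$

The variances of $h_Z$ are at most $\sigma_n^2$. As in (1),

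$$
u_n/2\le m_0\le2w_0+\sigma_n. \tag{6}
$$

*Step 1: the extremal process has small $\gamma_2$.* Let $1\le k\le n$. Repeat each of $k$ optimal pairs $\lfloor n/k\rfloor$ times, and pad with pairs $(\xi,\xi)$. The sum of the signs in each block is symmetric. By Khintchine's inequality, its mean absolute value is at least $\sqrt{\lfloor n/k\rfloor/3}\ge\sqrt{n/(6k)}$. Write each block sum as its absolute value times an independent sign. Jensen's inequality, conditional on these signs, gives

$$
R(k)\le\sqrt{6k/n}\,R(n).
$$

We now use the classical multiplier argument (van der Vaart and Wellner, 1996, Section 2.9). Write independent standard normals as $g_l=Z_l\int_0^\infty\mathbf 1\{|g_l|>x\}\,dx$. Then

$$
\begin{aligned}
\mathbb E\max_a\Big|\sum_lg_lt_a(\omega_l)\Big|
&\le\int_0^\infty\mathbb ER\big(\#\{l:|g_l|>x\}\big)\,dx\\
&\le\sqrt6\,R(n)\int_0^\infty\sqrt{\mathbb P(|g_1|>x)}\,dx\le5R(n),
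\end{aligned}
$$

using $\mathbb P(|g_1|>x)\le e^{-x^2/2}$. Replacing signs by normals does not change the metric $d$. Fact 1 therefore gives $\gamma_2(\mathcal A)\le5Lm_0$ for the process $h_Z$.

*Step 2: the channel.* Take the constants of Lemma 3 with $C_0=15L$, and put $\lambda=\lambda_0$. Under $P_z$, choose an index $l$ uniformly from $\{1,\dots,n\}$ and output $\xi_l^\pm$ with probability $(1\pm\lambda z_l)/2$. Then

$$
\mathbb E_{P_z}f(a,\xi)=\bar f(a)+\lambda h_z(a),
$$

where $\bar f$ does not depend on $z$. Let $Y$ record the index and sign of all $n$ draws. The data are a function of $Y$.

Let $n_l$ count the draws with index $l$. For uniform $Z$, the posterior given $Y$ is a product measure. Its coordinate means $M_l$ are independent and centered, conditionally on the sequence $I$ of indices. If $p_+$ and $p_-$ are the two likelihoods of the signs observed at index $l$, then $M_l=(p_+-p_-)/(p_++p_-)$. Consequently,

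$$
\mathbb E\Big[\sqrt{1-M_l^2}\ \Big|\ I\Big]=\sum\sqrt{p_+p_-}=(1-\lambda^2)^{n_l/2}.
$$

By Jensen's inequality, $\mathbb E[M_l^2\mid I]\le1-(1-\lambda^2)^{n_l}\le\lambda^2n_l$. The multinomial counts satisfy

$$
\mathbb E\prod_{l\in S}n_l=\frac{n(n-1)\cdots(n-|S|+1)}{n^{|S|}}\le1.
$$

For any $\varphi$ on the cube, the cross terms in its Fourier expansion vanish conditionally on $I$. Hence, by Fact 3,

$$
\|\mathbb E[\varphi(Z)\mid Y]\|_2^2=\sum_S\hat\varphi(S)^2\,\mathbb E\prod_{l\in S}M_l^2
\le\sum_S\lambda^{2|S|}\hat\varphi(S)^2\le\|\varphi\|_{1+\lambda^2}^2 .
$$

Taking $\varphi=\mathbf 1_F$ verifies Condition 1.

*Step 3: the case $w_0\ge C_1\sigma_n$.* By (6), $m_0\le3w_0$ and $u_n\le6w_0$. Thus $\gamma_2(\mathcal A)\le15Lw_0$, and Lemma 3 applies with $\Omega_0=\{z:\|h_z\|_\infty\le4m_0\}$. Define $\rho$ from $\Omega_0$ as in the proof of Theorem 1, and choose

$$
r=-\bar f-\lambda\rho(\cdot,\mathcal B).
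$$

Then $Q_{P_z}$ has the form (3), so (4) holds on $\Omega_0$. Lemma 1 applies with

$$
\delta=\lambda_0w_0/4,\qquad B=w_0,\qquad\epsilon\le e^{-c_1w_0^2/\sigma_n^2}\le1/2 .
$$

This proves (a) in the present case. For $c\le c_1/72$, the variance bound in (b) gives

$$
W\ge\lambda_0w_0/8-7w_0e^{-c_1w_0^2/(4\sigma_n^2)}.
$$

If $u_n\ge C\sigma_n$ with $C$ large, then (6) puts us in the present case, and $W\ge\lambda_0w_0/16\ge\lambda_0u_n/96$. This proves (b).

*Step 4: the case $w_0<C_1\sigma_n$.* Now $u_n\le(4C_1+2)\sigma_n$. Choose $a_0,\xi,\xi'$ attaining the maximum in the definition of $\sigma_n$, and choose $r$ so that $a_0$ is optimal for every $P$. Consider the two laws on $\{\xi,\xi'\}$ that give $\xi$ probability $(1\pm1/(4\sqrt n))/2$.

Their optimal values differ by $\sigma_n/4$. By the Hellinger bound, their $n$-fold products are within $\sqrt{1-(1-1/(16n))^n}\le1/4$ in total variation. Lemma 1(a) completes the proof. ∎

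### A.2 Proof of Theorem 3

Write $m_\ell=\mathbb E\|J_\ell*G\|_\infty$. The Jackson density is a trigonometric polynomial of degree $2(\ell-1)$ in each variable, and $\int\|x\|_1J_\ell(x)\,dx\le C'k/\ell$ for a universal $C'$ (DeVore and Lorentz, 1993, Chapter 7). Therefore

$$
\mathbb E|\mathcal T_\ell-\max Q|\le m_\ell+\|J_\ell*Q-Q\|_\infty\le m_\ell+C'kK/\ell,
$$

which proves the upper bound.

The Fourier multipliers $\hat J_\ell$ lie in $[-1,1]$, and only finitely many are nonzero. Take an independent copy of $G$ and multiply its Fourier coefficients by $(1-\hat J_\ell^2)^{1/2}$. The resulting field $G'$ is continuous. By stationarity, $J_\ell*G+G'$ has the covariance, and hence the law, of $G$. Any operator for noise $G$ therefore yields a randomized operator with the same error for noise $J_\ell*G$.

Bernstein's inequality gives $\operatorname{Lip}(J_\ell*G)\le2(\ell-1)\|J_\ell*G\|_\infty$. When $m_\ell>0$, apply Theorem 1(a) to $J_\ell*G$ with $\tau=\min\{1,K/(2(\ell-1)m_\ell)\}$, where $K/0=\infty$. The corresponding class $\mathcal Q_\tau$ is contained in $\mathcal L_K$, so

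$$
\operatorname{Err}(\mathcal L_K)\ge c\min\Big\{m_\ell,\ \frac K{2(\ell-1)}\Big\}. \tag{7}
$$

If $m_\ell<K/\ell$ for all $\ell$, then $\psi=0$ and there is nothing to prove. Otherwise, let $\ell$ be the first index with $m_\ell\ge K/\ell$.

If $\ell=1$, then $\psi\le2m_1$, and (7) gives $\operatorname{Err}(\mathcal L_K)\ge c\psi/2$. If $\ell\ge2$, the preceding index gives $\psi\le2K/(\ell-1)$, while $m_\ell\ge K/(2(\ell-1))$. Then (7) gives $\operatorname{Err}(\mathcal L_K)\ge c\psi/4$. ∎
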